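# Heteroscedastic Linear Regression at Any Variance Ratio: Theory and Applications in Conditional Density Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Motivated by decisions that depend on the risk of an outcome as well as on its mean, we study regression in which the mean is linear in $d$ features and the noise variance is linear in $k$ features. The learner does not choose the covariates and sees one response at each of them. Existing efficient estimators need either a bound on the ratio of the largest to the smallest variance or Gaussian covariates. We remove both assumptions. Building on the pairing of optimal design with residual regression in risk-aware linear bandits, we propose the Descent with Inflated Variance Estimates (DIVE) algorithm and its elimination variant DIVE++. For every design and every pair of parameters, DIVE++ runs in polynomial time and finds all but $\tilde O(d+k)$ of the variances up to a constant factor. On those points it estimates the means as well as weighted least squares with known variances, up to logarithms. Neither the error nor the number of arithmetic operations depends on the variances. As an application, Gaussian conditional densities with linear mean and variance are efficiently learnable to Hellinger error $\varepsilon$ from $\tilde O((d+k)/\varepsilon^2)$ samples under any covariate distribution. This is optimal up to logarithmic factors.

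## 1. Introduction

Many predictions are useful only together with a statement of their uncertainty. A trader needs the variance of an execution cost along with its mean, and a forecaster needs intervals whose width follows the input. The noise level in such problems can change by orders of magnitude from one input to another, and the quiet inputs are often the ones of most interest.

The simplest model of this situation makes both moments linear:
$$\mathbb E[y_i]=x_i^\top\theta_*,\qquad \operatorname{Var}(y_i)=z_i^\top\phi_*.$$
Ji, Xu and Zhu (2022) use this model for risk-aware linear bandits. They regress the rewards to estimate $\theta_*$ and the squared residuals to estimate $\phi_*$. A G-optimal design, recomputed after each round of elimination, makes both regressions accurate at every surviving action. Their learner chooses its covariates, and its errors are measured in units of the largest variance.

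We consider the supervised problem, in which the covariates are given and each error is measured against the *local* variance. This is the accuracy needed for prediction intervals and for density estimation. To our knowledge, the following question has been open:

> Can this model be learned in polynomial time from nearly $d+k$ samples, with no assumption on the covariates or on the variance ratio $\kappa=\max_i\operatorname{Var}(y_i)/\min_i\operatorname{Var}(y_i)$?

The standard estimators do not answer it. The Gaussian likelihood is non-concave, and it can be unbounded already for $d=1$ and $k=2$, since one may interpolate an extreme point and send its variance to zero. Unweighted regression also fails. If all points share a mean and half of them have variance one, its error of order $n^{-1/2}$ can be arbitrarily large relative to the noise of the other half. The natural remedy is to reweight repeatedly, descending from large variances to small ones. This meets two obstacles.

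- **Challenge 1. Reuse of Data.** The descent takes about $\log\kappa$ steps. Fresh data at every step would put $\log\kappa$ into the sample size. Reusing data makes the weights depend on the noise that they multiply.
- **Challenge 2. Arbitrary Covariates.** A regression is unreliable at points of high leverage, and these points change with the weights. Discarding them can raise the leverage of others and, over many steps, consume the whole sample.

We overcome both and answer the question positively. Our contributions are as follows.

- **A Descent That Forgets.** DIVE caps every leverage by inflating a few variance estimates, which is a passive substitute for the G-optimal design. Its update is a contraction with high probability. After a logarithmic number of steps and one random rounding, its state has therefore forgotten the earlier data exactly. Two halves of the sample can then be used in alternation, each time as if fresh.
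- **Guarantees Free of the Variance Ratio.** DIVE++ runs the descent in phases and eliminates points after each phase. With high probability, the eliminated sets coincide with sets defined without reference to the noise. The total normalized error is $O((d+k)\log^4(n/\delta))$ for every fixed design (Theorem 2). The algorithm needs no upper or lower bound on the variances.
- **Near-Optimal Density Learning.** For Gaussian noise and any covariate law, the squared Hellinger risk is $\tilde O((d+k)/n)$. No estimator improves on this by more than logarithmic factors (Theorem 3).

### 1.1 Related Literature

Regression on squared residuals goes back at least to Hildreth and Houck (1968) and Amemiya (1977). The classical theory of reweighting is asymptotic (Carroll and Ruppert 1988). Finite-sample bounds for linear variances appear in Hsieh et al. (2019), Ji et al. (2022) and Weltz et al. (2023). They concern sequentially chosen covariates, and they depend on the largest variance or on $\kappa$.

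The closest supervised results are those of Chaudhuri et al. (2017) and Baby et al. (2023). They treat Gaussian covariates and a variance of the form $\langle f,x\rangle^2$, for which Baby et al. obtain the minimax rate up to logarithms. We allow arbitrary covariates and arbitrary linear variances. In their special case their sample requirement is smaller than ours, because they exploit the rank-one structure. Compton and Schramm (2026) study efficient regression when the unknown variances have no such structure. Zwiernik et al. (2017) analyze the likelihood of linear covariance models given many independent copies of the response vector, whereas we observe one. The $\rho$-estimators of Baraud et al. (2017) give Hellinger bounds from VC-type complexity alone, but we know of no polynomial-time implementation for our model.

Several of our tools have precedents.

- Reweighting rows to cap leverage is due to Cohen et al. (2015). Diakonikolas et al. (2021) use the related Forster transform to remove bit complexity from a sample bound.
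- Shrinking an upper bound on a covariance step by step appears in Kamath et al. (2019).
- Products of independently fitted residuals are the double cross-fitting of Newey and Robins (2018).
- Random rounding lets Saks and Zhou (1999) reuse random bits, and it underlies the replicable algorithms of Impagliazzo et al. (2022). Our coalescence argument is in the spirit of Propp and Wilson (1996).

### 1.2 Organization

Section 2 states the model. Sections 3 and 4 present and analyze DIVE and DIVE++. Section 5 treats density learning, and Section 6 concludes. Proofs omitted from the text are in the Online Companion.

## 2. Problem Formulation

**Notations.** Logarithms are natural, $[n]=\{1,\dots,n\}$, and $\mathbf 1$ is the all-ones vector. Inequalities, absolute values, maxima and powers of vectors are taken entrywise. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm and $\dagger$ for the pseudo-inverse. For positive vectors, $\operatorname{dist}(s,s')=\max_i|\log(s_i/s_i')|$. Ties in least squares are broken by minimum norm.

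**Setup.** We are given fixed covariates $x_i\in\mathbb R^d$ and $z_i\in\mathbb R^k$, together with responses
$$y_i=x_i^\top\theta_*+\sqrt{v_i}\,\xi_i,\qquad v_i=z_i^\top\phi_*>0,\qquad i\in[n].$$
The $\xi_i$ are independent, have mean zero and variance one, and satisfy $\mathbb E\exp(\xi_i^2/K^2)\le2$ for a known constant $K$. Constants $C$, and those hidden in $\lesssim$, depend only on $K$.

We use the sub-Gaussian Hoeffding inequality and the Hanson–Wright inequality (Rudelson and Vershynin 2013) in the following form. For a fixed vector $a$, a fixed matrix $M$ and $L\ge1$, each of the bounds
$$|a^\top\xi|\le C\sqrt L\,\|a\|,\qquad |\xi^\top M\xi-\operatorname{tr}M|\le CL\|M\|_F \tag{1}$$
fails with probability at most $2e^{-L}$.

**Scales and Leverages.** A *scale vector* on $D\subseteq[n]$ is a vector $s\in(0,\infty)^D$, which serves as a stand-in for $v$. Its leverages are
$$\ell_i^x(s)=\frac{x_i^\top\big(\sum_{j\in D}x_jx_j^\top/s_j\big)^\dagger x_i}{s_i},\qquad 
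\ell_i^z(s)=\frac{z_i^\top\big(\sum_{j\in D}z_jz_j^\top/s_j^2\big)^\dagger z_i}{s_i^2}.$$
Equivalently, $\ell_i^x(s)$ is the largest share that term $i$ can have in $\sum_{j\in D}(x_j^\top\theta)^2/s_j$ as $\theta$ varies, and similarly for $\ell_i^z$. We use three standard facts:

- The leverages sum to at most $d$ and $k$, respectively.
- They do not change when $s$ is multiplied by a constant.
- The quantities $s_i\ell_i^x(s)$ and $s_i^2\ell_i^z(s)$ are nondecreasing in every coordinate of $s$.

**Loss.** The loss of $(\theta,\phi)$ at a point $(x,z)$ is
$$\mathcal L(x,z;\theta,\phi)=\min\left\{1,\ \frac{(x^\top(\theta-\theta_*))^2}{z^\top\phi_*}+\frac{(z^\top(\phi-\phi_*))^2}{(z^\top\phi_*)^2}\right\}. \tag{2}$$
For comparison, weighted least squares with known variances makes the expected sum of the first ratio over the sample equal to the rank of the design, which is at most $d$.

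**Computation.** We count operations on real numbers, including exponentials, logarithms, rounding and uniform random draws. The algorithm is given a number $\chi\ge1$ with the following property. In each of the two design matrices, the largest row norm is at most $\chi$ times every nonzero singular value of every subset of the rows.

For rational covariates, $\log\chi$ can be taken polynomial in their bit length. Indeed, after clearing denominators, the nonzero eigenvalues of each Gram matrix have a positive integer product. The number $\chi$ affects only the running time.

## 3. Descent with Inflated Variance Estimates (DIVE) Algorithm

This section treats a set of points that starts with low leverage. We show how to descend through $T$ variance scales at a cost logarithmic in $T$.

### 3.1 The Algorithm

**Additional Notations.** Fix an integer $L\ge4$ and let $\tau=c_0L^{-3}$, where $c_0>0$ is a sufficiently small constant. Call $D$ *balanced* if $\ell_i^x(\mathbf 1)\le\tau$ and $\ell_i^z(\mathbf 1)\le\tau$ for all $i\in D$.

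Throughout this section, $D$ is balanced, $\lambda_0\ge\max_{i\in D}v_i$ is nonrandom, and $T$ is a positive multiple of $L$. Put $\lambda_t=\lambda_0e^{-t}$ and $\gamma=1/(T+1)$.

**Regression.** Given a scale vector $s$ and disjoint sets $F_1,F_2,F_3\subseteq D$, the routine $\operatorname{Fit}(s)$ computes
$$\theta^{(a)}=\arg\min_\theta\sum_{j\in F_a}\frac{(y_j-x_j^\top\theta)^2}{s_j}\quad(a=1,2),\qquad 
\hat\phi=\arg\min_\phi\sum_{j\in F_3}\frac{(Y_j-z_j^\top\phi)^2}{s_j^2},$$
where $Y_j=(y_j-x_j^\top\theta^{(1)})(y_j-x_j^\top\theta^{(2)})$. It returns $\hat\theta=\theta^{(1)}$ and $\hat\phi$. Using a product of two residuals removes the bias that a squared residual would have.

**Inflation.** We cannot choose the covariates, but we can lower the weight of a point by raising its scale. Define
$$\Psi_i(s)=s_i\max\Big\{\ell_i^x(s)/\tau,\ \sqrt{\ell_i^z(s)/\tau}\Big\}.$$
All leverages are at most $\tau$ exactly when $\Psi(s)\le s$. For $u\in[\lambda_t,\lambda_0]^D$, let $\mathcal I_t(u)$ be the solution of
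$$s=\max\{u,\ \lambda_t^{\gamma}\,\Psi(s)^{1-\gamma}\}. \tag{3}$$
The small exponent $\gamma$ makes the right-hand side a contraction. The algorithm approximates $\mathcal I_t(u)$ by iterating this map $N=\lceil(T+1)(L+\log T)\rceil$ times, starting from $u$.

> **Algorithm 1: DIVE$(D,\lambda_0,T)$**
>
> (1) Place each point of $D$ independently and uniformly in one of $6L$ cells. Group the cells into folds $0,\dots,2L-1$, with three cells in each fold. Set $s=\lambda_0\mathbf 1$.
>
> (2) For $t=0,\dots,T-1$:
>
> - (a) Run $\operatorname{Fit}(s)$ on the three cells of fold $t\bmod 2L$.
> - (b) For $i\in D$, let $u_i$ be $z_i^\top\hat\phi$ clipped to $[\lambda_{t+1},\lambda_0]$.
> - (c) Replace $s$ by the approximation of $\mathcal I_{t+1}(u)$.
> - (d) If $L$ divides $t+1$, draw a fresh uniform $o\in[0,1)$ and move every $\log s_i$ to the nearest point of $o+\mathbb Z$.
>
> (3) Run $\operatorname{Fit}(s)$ on fold $T\bmod 2L$, and return $(s,\hat\theta,\hat\phi)$.

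### 3.2 Error Analysis

We compare the iterates with the deterministic *reference path*
$$\bar s^{\,t}=\mathcal I_t(\max\{v,\lambda_t\mathbf 1\}),\qquad 0\le t\le T.$$
We first record the properties of inflation. Part (c) is the important one. It tolerates errors that are small relative to the *inflated* scale, which is the accuracy that a regression delivers.

**Proposition 1.** *Let $0\le t\le T$ and $u,u'\in[\lambda_t,\lambda_0]^D$.*

*(a) Equation (3) has a unique positive solution. It satisfies $u\le\mathcal I_t(u)\le\lambda_0\mathbf 1$, and the approximation is within distance $e^{-L}$ of it.*

*(b) At $s=\mathcal I_t(u)$, all leverages are at most $8\tau$. If $s_i>u_i$, then $\ell_i^x(s)+\ell_i^z(s)\ge\tau$.*

*(c) If $|u-u'|\le\epsilon\,\mathcal I_t(u)$ with $0\le\epsilon<1$, then $(1-\epsilon)\mathcal I_t(u)\le\mathcal I_t(u')\le(1+\epsilon)\mathcal I_t(u)$.*

*(d) We have $\bar s^{\,0}=\lambda_0\mathbf 1$, and $\bar s^{\,t}\le e\,\bar s^{\,t+1}$ for $t<T$.*

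The proof is in Online Companion A.1. Next we show that a single step on fresh noise follows the reference path and brings nearby states closer together.

**Proposition 2.** *With probability at least $1-12(T+1)ne^{-L}$, the partition in step (1) has the following property. Fix $t\le T$ and nonrandom $s,s'$ within distance $1$ of $\bar s=\bar s^{\,t}$. With probability at least $1-8ne^{-L}$ over the noise in fold $t\bmod 2L$, the following hold.*

*(a) For every $i\in D$, the output of $\operatorname{Fit}(s)$ satisfies*
$$\frac{(x_i^\top(\hat\theta-\theta_*))^2}{\bar s_i}\lesssim L^2\ell_i^x(\bar s),\qquad \frac{(z_i^\top(\hat\phi-\phi_*))^2}{\bar s_i^2}\lesssim L^3\ell_i^z(\bar s). \tag{4}$$

*(b) If $t<T$, steps (2a)–(2c) send $s$ and $s'$ to vectors $s_+$ and $s_+'$ within distance $1/2$ of $\bar s^{\,t+1}$, and*
$$\operatorname{dist}(s_+,s_+')\le e^{-1}\operatorname{dist}(s,s')+2e^{-L}. \tag{5}$$

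The proof is in Online Companion A.2. The proposition does not apply directly to the actual iterates, because each fold is used many times. The proof of the next theorem closes this gap.

**Theorem 1.** *With probability at least $1-CnTe^{-L}$, the output of DIVE satisfies $\operatorname{dist}(s,\bar s^{\,T})\le1$, and (4) holds for every $i\in D$ with $\bar s=\bar s^{\,T}$.*

**Proof.** Fix a partition with the property in Proposition 2. Let block $m$ consist of steps $mL,\dots,(m+1)L-1$. Even blocks use the first $L$ folds, and odd blocks use the last $L$ folds. For each block we define two auxiliary runs, with the same data and rounding offset as the algorithm.

- The *reference run* starts at $\bar s^{\,mL}$. Call its rounded output $g_m$, and set $g_{-1}=\bar s^{\,0}$.
- The *continued run* starts at $g_{m-1}$.

The vector $g_{m-1}$ depends only on the other half of the noise and on the previous offset. Within a block the folds are disjoint. Hence, at every step of block $m$, the pair of states of the two runs is independent of the noise in the current fold.

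Say that a step *fails* if both states are within distance $1$ of the reference path but a conclusion of Proposition 2 is violated. Each step fails with probability at most $8ne^{-L}$.

Say that a rounding *fails* if the two states are within distance $5e^{-L}$ of each other but are rounded differently. The offset is independent of both states, so this has probability at most $5ne^{-L}$.

Suppose that nothing fails. We show by induction that the algorithm ends block $m$ at $g_m$, and that $g_m$ is within distance $1$ of $\bar s^{\,(m+1)L}$. For $m=-1$ this is Proposition 1(d).

Given the claim for $m-1$, the algorithm coincides with the continued run of block $m$. Both auxiliary runs start within distance $1$ of the reference path, and they are within distance $1/2$ of it after each step (2c). By (5), their distance before rounding is at most
$$e^{-L}+\frac{2e^{-L}}{1-e^{-1}}\le5e^{-L}.$$
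They are therefore both rounded to $g_m$. Rounding moves a state by at most $1/2$, which completes the induction.

Finally, $g_{T/L-1}$ is independent of the noise in fold $T\bmod 2L$. One more application of Proposition 2(a), at this vector, gives (4). A union bound finishes the proof. ∎

**Remark 1 (The Role of Rounding).** Inequality (5) holds only for states that are independent of the current fold. Contraction alone would leave a small dependence on old noise, and (5) could not be applied again. Rounding removes that dependence entirely, outside an event of small probability.

## 4. Balanced Elimination (DIVE++) Algorithm

Used alone, DIVE needs a balanced design and an upper bound on the variances. Taking $T\approx\log\kappa$ would also put $\log\log\kappa$ into $L$. We now remove these three limitations.

### 4.1 The Algorithm

The outer loop follows the pattern of RISE++ in Ji et al. (2022): compute a design on the survivors, fit both moments, and eliminate. The design step is the following version, for two design matrices at once, of the reweighting of Cohen et al. (2015).

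**Proposition 3.** *Given a nonempty $W\subseteq[n]$, one can compute from the covariates alone a nonempty $D\subseteq W$ and a scale vector $b$ on $D$ such that*
$$\ell_i^x(b)\le\frac{32d}{|W|},\qquad \ell_i^z(b)\le\frac{32k}{|W|}\qquad\text{for all }i\in D.$$
*The computation is deterministic and takes $\operatorname{poly}(n,d,k,\log\chi)$ operations.*

The proof is in Online Companion A.3.

For $n\ge2$ and $\delta\in(0,1/2]$, set
$$L=\lceil C_0\log(n/\delta)\rceil,\qquad G=L\lceil8n^2/\delta\rceil,\qquad T=2G,$$
where $C_0$ is a sufficiently large constant.

> **Algorithm 2: DIVE++**
>
> Set $W=[n]$ and $\hat s_i=\infty$ for all $i$. While $|W|\ge32(d+k)/\tau$, and for at most $n$ phases, do the following.
>
> (1) Compute $(D,b)$ by Proposition 3. For this phase, replace $(x_i,y_i,z_i)$ by $(x_i/\sqrt{b_i},\,y_i/\sqrt{b_i},\,z_i/b_i)$ for $i\in D$.
>
> (2) Let $Q$ be the residual sum of squares of the ordinary regression of $y$ on $x$ over $D$. If $Q=0$, leave the loop.
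>
> (3) Draw independent uniform $o,o'\in(0,G)$. Let $\log\lambda_0$ be the least point of $o+G\mathbb Z$ that is at least $\log Q$. Set $\vartheta=\lambda_0e^{-G-o'}$.
>
> (4) Let $(s,\theta,\phi)$ be the output of DIVE$(D,\lambda_0,T)$, and let $R=\{i\in D:s_i>\vartheta\}$.
>
> (5) Return to the original units. For $i\in R$, record $\hat s_i=b_is_i$, $\tilde\mu_i=x_i^\top\theta$ and $\tilde v_i=z_i^\top\phi$. Remove $R$ from $W$.
>
> Return $\hat s$ together with
> $$\hat\theta=\arg\min_\theta\sum_{i\notin W}\frac{(\tilde\mu_i-x_i^\top\theta)^2}{\hat s_i},\qquad \hat\phi=\arg\min_\phi\sum_{i\notin W}\frac{(\tilde v_i-z_i^\top\phi)^2}{\hat s_i^2}.$$

The rescaling in step (1) preserves the model and its parameters. By the loop condition, it makes $D$ balanced.

### 4.2 Error Analysis

There may be many phases, so we cannot afford an error of order $d+k$ in each. The next result lets us charge a phase only for the fraction of points that it eliminates.

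**Proposition 4 (Leverage of the Eliminated Set).** *Let $s$ be a scale vector on $D$, let $\vartheta>0$, and let $R=\{i\in D:s_i>\vartheta\}$. Then*
$$\sum_{i\in R}\ell_i^x(s)\le\sum_{i\in R}\ell_i^x(\mathbf 1),\qquad \sum_{i\in R}\ell_i^z(s)\le\sum_{i\in R}\ell_i^z(\mathbf 1).$$

The proof is in Online Companion A.4. We can now state the main result. Terms with $\hat s_i=\infty$ are read as zero.

**Theorem 2.** *DIVE++ uses $\operatorname{poly}(n,d,k,1/\delta,\log\chi)$ operations. For every design and every $(\theta_*,\phi_*)$ with positive variances, the following hold with probability at least $1-\delta$.*

*(a) We have $\hat s_i\ge v_i/e$ for all $i$. We have $\hat s_i\le ev_i$ for all $i$ outside a set of size at most $C(d+k)L^4$.*

*(b) The estimates satisfy*
$$\sum_{i=1}^n\frac{(x_i^\top(\hat\theta-\theta_*))^2}{\hat s_i}\lesssim dL^3,\qquad \sum_{i=1}^n\frac{(z_i^\top(\hat\phi-\phi_*))^2}{\hat s_i^2}\lesssim kL^4.$$

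*In particular,*
$$\sum_{i=1}^n\mathcal L(x_i,z_i;\hat\theta,\hat\phi)\lesssim(d+k)\log^4(n/\delta). \tag{6}$$

**Proof.** The operation count follows from Proposition 3 and the values of $T$ and $N$. Within a phase we work in the rescaled units and write $v_{\max}=\max_{i\in D}v_i$.

*Step 1: the top scale.* Let $D$ be a nonrandom balanced set, and put $S=\sum_{i\in D}v_i$. Testing the $z$-leverage in the direction $\phi_*$ gives
$$v_{\max}^2\le\tau\sum_{i\in D}v_i^2\le\tau v_{\max}S,$$
so $v_{\max}\le\tau S$.

Let $P$ be the projection matrix of the regression in step (2), and let $V=\operatorname{diag}(v)$. Then $Q=\xi^\top M\xi$ with $M=V^{1/2}(I-P)V^{1/2}$. We have $(1-\tau)S\le\operatorname{tr}M\le S$ and $\|M\|_F^2\le\|M\|\operatorname{tr}M\le\tau S^2$. By (1) and the smallness of $c_0$, we get $S/2\le Q\le2S$ with probability at least $1-2e^{-L}$. On that event,
$$v_{\max}\le Q\le2nv_{\max}. \tag{7}$$

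*Step 2: an ideal execution.* Define an ideal execution that uses the same offsets $o,o'$ in each phase. It uses $v_{\max}$ in place of $Q$, and the reference vector $\bar s^{\,T}$ in place of the output $s$ of DIVE. Let $W_p$ and $R_p$ be its surviving and eliminated sets in phase $p$. They are functions of the covariates, of $v$ and of these offsets, so they are independent of the noise.

In every ideal phase,
$$\lambda_T<\vartheta<\lambda_0e^{-G}<v_{\max}\le\lambda_0.$$
Since $\bar s^{\,T}\ge v$, the set $R_p$ is nonempty. The ideal execution therefore stops within $n$ phases, with fewer than $32(d+k)/\tau$ survivors.

*Step 3: the two executions agree.* Condition on the offsets $o,o'$ of the phases before $p$, and consider the actual phase $p$ run on the ideal input $W_p$. The noise still has its original law. We exclude four events.

1. Inequality (7) fails. This has probability at most $2e^{-L}$.
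2. The grid $o+G\mathbb Z$ meets $[\log v_{\max},\log(2nv_{\max})]$. This has probability at most $2n/G$.
3. DIVE, run with the ideal $\lambda_0$, violates Theorem 1. Conditionally on $o$, this has probability at most $CnTe^{-L}$.
4. The ideal $\log\vartheta$ is within $1$ of some $\log\bar s_i^{\,T}$. Since $\bar s^{\,T}$ does not depend on $o'$, this has probability at most $2n/G$.

Outside the first two events, the actual $\lambda_0$ and $\vartheta$ equal the ideal ones. Outside all four, the actual phase eliminates exactly $R_p$ and satisfies the conclusions of Theorem 1.

For large $C_0$, the four probabilities sum to at most $\delta/n$. By a union bound and induction on $p$, the two executions eliminate the same sets with probability at least $1-\delta$, and Theorem 1 holds in every phase. We work on this event.

*Step 4: summing over phases.* For an eliminated point $i$, let $\bar\ell_i^x$ and $\bar\ell_i^z$ be its leverages at the vector $\bar s^{\,T}$ of its phase. Since $|W_{p+1}|=|W_p|-|R_p|$,
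$$\sum_p\frac{|R_p|}{|W_p|}\le\sum_{j=1}^n\frac1j\lesssim L.$$
Propositions 3 and 4 then give
$$\sum_p\sum_{i\in R_p}\bar\ell_i^x\lesssim dL,\qquad \sum_p\sum_{i\in R_p}\bar\ell_i^z\lesssim kL. \tag{8}$$

In each phase, $\operatorname{dist}(s,\bar s^{\,T})\le1$ and $\bar s^{\,T}\ge v$. This proves the lower bound in (a).

A point $i\in R_p$ has $\bar s_i^{\,T}>\vartheta>\lambda_T$. If $\bar s_i^{\,T}=v_i$, then the upper bound in (a) holds at $i$. Otherwise Proposition 1(b) gives $\bar\ell_i^x+\bar\ell_i^z\ge\tau$. By (8), at most $C(d+k)L/\tau$ points are of the second kind. Adding the final survivors proves (a).

Combining (4) with (8) gives, in the original units and with sums over the eliminated points,
$$\sum_i\frac{(\tilde\mu_i-x_i^\top\theta_*)^2}{\hat s_i}\lesssim dL^3,\qquad \sum_i\frac{(\tilde v_i-v_i)^2}{\hat s_i^2}\lesssim kL^4.$$
The final regressions are orthogonal projections in these two weighted norms, onto subspaces that contain the truth. They cannot increase the errors, which proves (b).

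For (6), bound the loss by $1$ on the exceptional set of (a), and use (b) elsewhere. ∎

**Remark 2 (Comparison with Known Variances).** Outside $\tilde O(d+k)$ points, Theorem 2 gives $\sum_i(x_i^\top(\hat\theta-\theta_*))^2/v_i=\tilde O(d)$. Up to logarithms, this is the error of weighted least squares with the true weights. The dimension $k$ of the variance model enters this statement only through the number of excluded points.

**Remark 3 (Comparison with Phased Elimination in Bandits).** RISE++ draws new rewards in every phase, so its design is independent of the noise it is applied to. A passive learner has a single sample. The random grid and threshold recover the same independence, because the eliminated sets then agree with sets determined by $v$ and the offsets.

## 5. Application: Conditional Density Learning

Now let $(x_i,z_i)$ be i.i.d. from an arbitrary law under which $z^\top\phi_*>0$ almost surely. Given the covariates, let the responses be independent with laws $\mathcal N(x_i^\top\theta_*,z_i^\top\phi_*)$. From the output of DIVE++, predict
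$$\hat P_{x,z}=\mathcal N\big(x^\top\hat\theta,\ \max\{z^\top\hat\phi,0\}\big).$$
Write $h^2(P,P')=1-\int\sqrt{dP\,dP'}$. The *risk* of a predictor is
$$\mathbb E_{x,z}\,h^2\big(\hat P_{x,z},\ \mathcal N(x^\top\theta_*,z^\top\phi_*)\big),$$
where $(x,z)$ is a new draw of the covariates.

**Theorem 3.** *For every covariate law and all such parameters, with probability at least $1-2\delta$, the risk of DIVE++ is at most*
$$\frac{C(d+k)\log^4(n/\delta)}{n}.$$
*Conversely, for $n\ge\max\{d,k\}$ there is a covariate law under which every estimator has worst-case expected risk at least $\max\{d,k\}/(64n)$.*

The proof is in Online Companion A.5. We describe two instances.

**Random Coefficients.** Let $y=x^\top(\theta_*+\zeta)$, where $\zeta\sim\mathcal N(0,\Sigma)$ is drawn afresh for each observation. The variance $x^\top\Sigma x$ is linear in $k=d(d+1)/2$ features. Hence $\tilde O(d^2/\varepsilon^2)$ samples give risk $\varepsilon^2$ in polynomial time. The law of $x$ is arbitrary, and $\Sigma$ may be singular, provided that $x^\top\Sigma x>0$ almost surely.

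**Order Routing Logs.** In the routing model of Ji et al. (2022), both moments are linear in the allocations and their squares. Suppose the log was produced by a fixed randomized policy. Total variation distance is at most $\sqrt2\,h$. So a log of length nearly linear in the number of venues yields prediction intervals whose conditional coverage error is small on average over the policy's allocations. This holds however widely the venues differ in volatility.

## 6. Conclusion

Regression with a linear mean and a linear variance can be learned in polynomial time at the parametric rate, up to logarithms, for arbitrary covariates and any variance ratio. The proof combines leverage capping with two random roundings, which let one sample be reused at every scale.

Our analysis assumes a correctly specified model and covariates that do not adapt to the noise. The running time is a polynomial of high degree. Natural next steps are to relax these assumptions, to find a practical implementation, and to remove the logarithmic factors.

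## References

Amemiya, T. (1977). A note on a heteroscedastic model. *Journal of Econometrics*.

Baby, D., A. Das, D. Nagaraj and P. Netrapalli (2023). Near optimal heteroscedastic regression with symbiotic learning. *COLT*. arXiv:2306.14288.

Baraud, Y., L. Birgé and M. Sart (2017). A new method for estimation and model selection: ρ-estimation. *Inventiones Mathematicae*.

Boucheron, S., O. Bousquet and G. Lugosi (2005). Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics*.

Carroll, R. and D. Ruppert (1988). *Transformation and Weighting in Regression*. Chapman and Hall.

Chaudhuri, K., P. Jain and N. Natarajan (2017). Active heteroscedastic regression. *ICML*.

Cohen, M., Y. T. Lee, C. Musco, C. Musco, R. Peng and A. Sidford (2015). Uniform sampling for matrix approximation. *ITCS*.

Compton, S. and T. Schramm (2026). Algorithms for adaptive and heteroskedastic linear regression at the computational threshold. arXiv:2608.18402.

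Diakonikolas, I., D. Kane and C. Tzamos (2021). Forster decomposition and learning halfspaces with noise. *NeurIPS*.

Goldberg, P. and M. Jerrum (1995). Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*.

Hildreth, C. and J. Houck (1968). Some estimators for a linear model with random coefficients. *JASA*.

Hsieh, P.-C., X. Liu, A. Bhattacharya and P. R. Kumar (2019). Stay with me: lifetime maximization through heteroscedastic linear bandits with reneging. *ICML*.

Impagliazzo, R., R. Lei, T. Pitassi and J. Sorrell (2022). Reproducibility in learning. *STOC*.

Ji, J., R. Xu and R. Zhu (2022). Risk-aware linear bandits: theory and applications in smart order routing. arXiv:2208.02389.

Kamath, G., J. Li, V. Singhal and J. Ullman (2019). Privately learning high-dimensional distributions. *COLT*.

Newey, W. and J. Robins (2018). Cross-fitting and fast remainder rates for semiparametric estimation. Preprint.

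Propp, J. and D. Wilson (1996). Exact sampling with coupled Markov chains and applications to statistical mechanics. *Random Structures & Algorithms*.

Rudelson, M. and R. Vershynin (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electronic Communications in Probability*.

Saks, M. and S. Zhou (1999). $\mathrm{BP_HSPACE}(S)\subseteq\mathrm{DSPACE}(S^{3/2})$. *Journal of Computer and System Sciences*.

Tropp, J. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*.

Weltz, J., T. Fiez, A. Volfovsky, E. Laber, B. Mason, H. Nassif and L. Jain (2023). Experimental designs for heteroskedastic variance. *NeurIPS*.

Zwiernik, P., C. Uhler and D. Richards (2017). Maximum likelihood estimation for linear Gaussian covariance models. *JRSS B*.

# Online Companion

## A. Omitted Proofs

### A.1 Proof of Proposition 1

The map $\Psi$ is monotone and homogeneous of degree one. It is positive because every $z_i\ne0$. Since $D$ is balanced, $\Psi(\mathbf 1)\le\mathbf 1$.

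It follows that the right-hand side of (3) is monotone in $s$ and contracts $\operatorname{dist}$ by the factor $1-\gamma$. It therefore has a unique fixed point in $(0,\infty)^D$.

Call $s'$ a *supersolution* if $s'\ge u$ and $s'\ge\lambda_t^\gamma\Psi(s')^{1-\gamma}$. The iterates started at a supersolution decrease to the fixed point. Hence every supersolution is at least $\mathcal I_t(u)$.

(a) The vector $\lambda_0\mathbf 1$ is a supersolution, so $u\le\mathcal I_t(u)\le\lambda_0\mathbf 1$. The initial distance from the fixed point is at most $T$. After $N$ iterations it is at most $Te^{-\gamma N}\le e^{-L}$.

(b) Since $\gamma/(1-\gamma)=1/T$, equation (3) gives
$$\Psi_i(s)\le s_i(s_i/\lambda_t)^{1/T},$$
with equality when $s_i>u_i$. By (a), the factor $(s_i/\lambda_t)^{1/T}$ lies in $[1,e]$. Both claims follow, as $e^2<8$.

(c) Write $s=\mathcal I_t(u)$ and $s'=\mathcal I_t(u')$. Any multiple of $s$ or $s'$ by a factor of at least $1$ satisfies the second supersolution inequality. Since $u'\le(1+\epsilon)s$, we obtain $s'\le(1+\epsilon)s$.

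For the other direction, let $g=\max_is_i/s_i'$. Then $u\le u'+\epsilon s\le(1+\epsilon g)s'$, so $s\le(1+\epsilon g)s'$. This gives $g\le1+\epsilon g$, that is, $g\le1/(1-\epsilon)$.

(d) The first claim follows from (a). For the second, let $s=\bar s^{\,t+1}$. Then $es\ge\max\{v,\lambda_t\mathbf 1\}$, and
$$\lambda_t^\gamma\Psi(es)^{1-\gamma}=e\,\lambda_{t+1}^\gamma\Psi(s)^{1-\gamma}\le es.$$
So $es$ is a supersolution at level $t$. ∎

### A.2 Proof of Proposition 2

Fix $t$, and write $\bar s=\bar s^{\,t}$ and $q=1/(6L)$. Let $a_i$ be the vector $x_i/\sqrt{\bar s_i}$, expressed in coordinates on the span of these vectors in which $\sum_{i\in D}a_ia_i^\top=I$. Define $c_i$ from $z_i/\bar s_i$ in the same way. By Proposition 1(b),
$$\|a_i\|^2=\ell_i^x(\bar s)\le8\tau,\qquad \|c_i\|^2=\ell_i^z(\bar s)\le8\tau.$$

*The partition.* We use the matrix Chernoff inequality (Tropp 2012, Theorem 1.1). Consider a sum of independent positive semidefinite $r\times r$ matrices, each of norm at most $\beta$, with total mean $qI$. Its eigenvalues all lie in $[q/2,2q]$, except with probability at most $2re^{-q/(8\beta)}$.

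Take $\beta=8\tau$, $r\le n$ and $c_0\le1/384$. For each cell $F$, each of the statements
$$\tfrac q2I\preceq\sum_{j\in F}a_ja_j^\top\preceq2qI,\qquad \tfrac q2I\preceq\sum_{j\in F}c_jc_j^\top\preceq2qI \tag{9}$$
then fails with probability at most $2ne^{-L}$. We require (9) for every $t\le T$ and for the three cells of fold $t\bmod 2L$. This costs probability at most $12(T+1)ne^{-L}$.

*The regression maps.* Let $A_F$ be the matrix with rows $a_j^\top$ for $j\in F$. For a diagonal matrix $\Omega$ with entries in $[e^{-2},e^2]$, put
$$J_F(\Omega)=(A_F^\top\Omega A_F)^{-1}A_F^\top\Omega.$$
By (9), we have $\|A_F\|\lesssim\sqrt q$ and $\|(A_F^\top\Omega A_F)^{-1}\|\lesssim1/q$. Together with the identity $H^{-1}-H'^{-1}=H^{-1}(H'-H)H'^{-1}$, these give
$$\|J_F(\Omega)\|\lesssim q^{-1/2},\qquad \|J_F(\Omega)-J_F(\Omega')\|\lesssim q^{-1/2}\|\Omega-\Omega'\|. \tag{10}$$
The same bounds hold for the map $J_F^z$ built from the $c_j$.

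The mean regressions use $\Omega_{jj}=\bar s_j/s_j$, and the variance regression uses $\Omega_{jj}=(\bar s_j/s_j)^2$. In both cases the entries lie in $[e^{-2},e^2]$, and $\|\Omega-\Omega'\|\lesssim\operatorname{dist}(s,s')$.

*Part (a).* Let $\eta_j=\sqrt{v_j/\bar s_j}\,\xi_j$, and recall that $v\le\bar s$. Then
$$x_i^\top(\theta^{(1)}-\theta_*)/\sqrt{\bar s_i}=a_i^\top J_{F_1}\eta_{F_1}.$$
The first bound in (4) now follows from (1) and (10).

The two normalized residual vectors on $F_3$ are $B_1\eta$ and $B_2\eta$, where
$$B_m\eta=\eta_{F_3}-A_{F_3}J_{F_m}\eta_{F_m},\qquad m=1,2.$$
Thus $Y_j/\bar s_j=(B_1\eta)_j(B_2\eta)_j$. The three cells are disjoint, so $\mathbb EY_j=v_j$. The variance regression is linear in $Y$ and, by (9), reproduces $v$ on all of $D$. Hence $\mathbb E\,z_i^\top\hat\phi=v_i$.

With $w_i^\top=c_i^\top J_{F_3}^z$, we can write
$$z_i^\top\hat\phi/\bar s_i=\eta^\top M_i(s)\eta,\qquad M_i(s)=B_1^\top\operatorname{diag}(w_i)B_2.$$
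By (10), we have $\|B_m\|\lesssim1$ and $\|w_i\|\lesssim\|c_i\|/\sqrt q$. When $s$ is replaced by $s'$, these factors change by at most the same bounds multiplied by $\operatorname{dist}(s,s')$. Therefore
$$\|M_i(s)\|_F\lesssim\sqrt{L\,\ell_i^z(\bar s)},\qquad \|M_i(s)-M_i(s')\|_F\lesssim\sqrt{L\,\ell_i^z(\bar s)}\,\operatorname{dist}(s,s').$$
Rewriting these forms in terms of $\xi$ does not increase their Frobenius norms.

Apply (1) to $M_i(s)$, to $M_i(s')$, and to their difference, whose quadratic form has mean zero. The first application gives the second bound in (4). Together with the mean regression, we have used (1) at most $4n$ times, so the failure probability is at most $8ne^{-L}$.

*Part (b).* Let $\hat\phi'$ be the output of $\operatorname{Fit}(s')$. Choose $c_0$ so small that $CL^{3/2}\sqrt{8\tau}\le1/60$. The three applications of (1) and Proposition 1(d) give
$$|z_i^\top\hat\phi-v_i|,\ |z_i^\top\hat\phi'-v_i|\le\frac{\bar s_i^{\,t+1}}{20},\qquad |z_i^\top(\hat\phi-\hat\phi')|\le\frac{\operatorname{dist}(s,s')}{20}\,\bar s_i^{\,t+1}.$$

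Let $u$ and $u'$ be the clipped vectors. Clipping is 1-Lipschitz and sends $v$ to $\max\{v,\lambda_{t+1}\mathbf 1\}$. By Proposition 1(c), both $\mathcal I_{t+1}(u)$ and $\mathcal I_{t+1}(u')$ lie between $\frac{19}{20}\bar s^{\,t+1}$ and $\frac{21}{20}\bar s^{\,t+1}$. Since $\log(20/19)+e^{-L}<1/2$, the first claim of (b) follows.

We also have $|u-u'|\le\epsilon\,\mathcal I_{t+1}(u)$ with $\epsilon=\operatorname{dist}(s,s')/19\le2/19$. By Proposition 1(c) again,
$$\operatorname{dist}\big(\mathcal I_{t+1}(u),\mathcal I_{t+1}(u')\big)\le-\log(1-\epsilon)\le2\epsilon\le e^{-1}\operatorname{dist}(s,s').$$
Adding the two approximation errors gives (5). ∎

### A.3 Proof of Proposition 3

Let $\alpha_x=16d/|W|$ and $\alpha_z=16k/|W|$. Let $\Gamma$ be the least power of two that is at least $2n\chi^2$.

Start with $b=\mathbf 1$ on $W$. As long as some $i$ has $b_i<\Gamma^n$ and either $\ell_i^x(b)>\alpha_x$ or $\ell_i^z(b)>\alpha_z$, double $b_i$ for the first such $i$. This stops after at most $n^2\log_2\Gamma$ doublings.

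The quantities $b_i\ell_i^x(b)$ and $b_i^2\ell_i^z(b)$ never decrease during the process. Considering the last doubling of a point, we see that every doubled point ends with $\ell_i^x(b)>\alpha_x/2$ or $\ell_i^z(b)>\alpha_z/4$. There are at most $2d/\alpha_x+4k/\alpha_z<|W|$ such points. Hence some point ends with $b_i=1$.

If no point reaches $\Gamma^n$, take $D=W$. Otherwise the sorted values of $b$ run from $1$ to $\Gamma^n$, so two consecutive values have ratio at least $\Gamma$. Let $D$ consist of the points below this gap. They are below the cap $\Gamma^n$, so their leverages within $W$ are at most $\alpha_x$ and $\alpha_z$.

Put $\beta=\max_{j\in D}b_j$. For $\theta$ in the span of $\{x_j:j\in D\}$, the definition of $\chi$ gives
$$\sum_{j\in W\setminus D}\frac{(x_j^\top\theta)^2}{b_j}\le\frac{n\chi^2}{\Gamma\beta}\sum_{j\in D}(x_j^\top\theta)^2\le\sum_{j\in D}\frac{(x_j^\top\theta)^2}{b_j}.$$
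A leverage within $D$ is attained at such a $\theta$. It is therefore at most twice the corresponding leverage within $W$. The argument for $z$ is the same, with $b_j^2$ in place of $b_j$. ∎

### A.4 Proof of Proposition 4

By scale invariance, assume $\vartheta=1$. Work on the span of $\{x_j:j\in D\}$, and set
$$A(s)=\sum_{j\in R}\frac{x_jx_j^\top}{s_j},\qquad B(s)=\sum_{j\in D\setminus R}\frac{x_jx_j^\top}{s_j}.$$
Then $A(s)\preceq A(\mathbf 1)$ and $B(s)\succeq B(\mathbf 1)$. The total leverage of $R$ is $f(A(s),B(s))$, where
$$f(A,B)=\operatorname{tr}\big(A(A+B)^{-1}\big)=\operatorname{tr}I-\operatorname{tr}\big(B(A+B)^{-1}\big).$$
The first expression is nonincreasing in $B$, and the second is nondecreasing in $A$. Hence
$$f(A(s),B(s))\le f(A(s),B(\mathbf 1))\le f(A(\mathbf 1),B(\mathbf 1)).$$
All the inverses exist on the span, because all weights are positive. The proof for $z$ is identical. ∎

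### A.5 Proof of Theorem 3

*Upper bound.* For $v,v'>0$,
$$h^2\big(\mathcal N(\mu,v),\mathcal N(\mu',v')\big)=1-\sqrt{\frac{2\sqrt{vv'}}{v+v'}}\exp\Big(-\frac{(\mu-\mu')^2}{4(v+v')}\Big)\le\frac{(\sqrt v-\sqrt{v'})^2}{v+v'}+\frac{(\mu-\mu')^2}{4v}.$$
The first term on the right is at most $(v-v')^2/v^2$. If $z^\top\hat\phi\le0$, the loss (2) equals $1$. In all cases, then, the squared Hellinger error is at most $\mathcal L(x,z;\hat\theta,\hat\phi)$.

For $t\in(0,1)$, membership of $(x,z)$ in the set $\{\mathcal L(\cdot\,;\theta,\phi)>t\}$ is decided by the sign of one quadratic polynomial in $(\theta,\phi,t)$. Sets defined by one polynomial inequality of bounded degree in $r$ parameters have VC dimension $O(r)$ (Goldberg and Jerrum 1995). Our class therefore has VC dimension $O(d+k)$.

Let $\mathbb P$ be the covariate law and $\mathbb P_n$ its empirical version. The relative deviation inequality (Boucheron et al. 2005, Theorem 5.1) implies that, with probability at least $1-\delta$, every set $A$ in this class satisfies
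$$\mathbb P(A)\le2\mathbb P_n(A)+C\,\frac{(d+k)\log n+\log(1/\delta)}{n}.$$
Integrating over $t\in(0,1)$ bounds the expected loss by twice the average loss on the sample, plus the same remainder. This holds for all $(\theta,\phi)$ at once. Applying (6) conditionally on the covariates proves the upper bound.

*Lower bound.* We use Assouad's argument. Let $r=\max\{d,k\}$, let $g$ be uniform on $[r]$, and let $\mathbf e_g$ denote a standard basis vector.

- If $r=d$, take $x=\mathbf e_g$, $z=\phi_*=\mathbf e_1$ and $\theta_*\in\{0,a\}^r$.
- Otherwise, take $x=0$, $z=\mathbf e_g$ and $\phi_*\in\{1,1+a\}^r$.

In both cases, each group $g$ has one of two response laws $P_0$ and $P_1$. Choose $a>0$ so that $h^2(P_0,P_1)=r/(8n)$, and put the uniform prior on the $2^r$ parameters.

Changing the law of one group gives two sample distributions with Hellinger affinity $(1-1/(8n))^n\ge7/8$. Their total variation distance is at most $\sqrt{1-(7/8)^2}<1/2$, so their overlap is at least $1/2$. By the triangle inequality for $h$, every prediction $\hat P$ for that group satisfies
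$$h^2(\hat P,P_0)+h^2(\hat P,P_1)\ge\frac{r}{16n}.$$
The Bayes risk in each group is thus at least $\frac12\cdot\frac12\cdot\frac r{16n}=\frac r{64n}$. Averaging over the groups completes the proof. ∎
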